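```latex
\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\vspace{.2cm}\noindent\textbf{#1}}

\begin{document}

\title{\LARGE \bf Constant-Memory Database Allocation with Transmission Stopping and Bounded Error over Anonymous, Obliviously Changing $B$-Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much memory the nodes of a dynamic network need in order to share out their data optimally and then stop transmitting. We show that the memory need not grow with the number $n$ of nodes, if an error probability $\eps>0$ is accepted. The nodes are anonymous and know nothing about $n$. The undirected graphs are fixed in advance, and any $B$ consecutive graphs have a connected union, where $B$ is known. In addition, either a degree bound is known, or each graph lasts for four message slots. We prove that (i) for integer inputs at most $R$, an optimal integer allocation is computed with $O(\log R)$ bits per node and per message, and all transmissions stop after $O(n^3\log n)$ expected steps (for fixed values of the other parameters), (ii) the symmetric Boolean functions which finite-state nodes can compute in this manner, in polynomial expected time, are exactly those in randomized logarithmic space, and (iii) the error cannot be removed: if requests may arrive at different times, every finite-state allocation algorithm which never errs needs $e^{\Omega(n)}$ steps on some sequence of rings. The stopping rule uses the meetings of four random walks as a timer which adapts itself to the unknown size of the network.
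\end{abstract}

\section{Introduction}\label{sec:intro}

The devices of a wireless grid store a common database, and each of them should hold a share proportional to its capacity. The shares must be found through short messages over links which come and go. Since the devices have limited energy, the messages should end once the shares are known.

Rikos, Hadjicostis and Johansson \cite{RHJ} gave such an algorithm for dynamic networks, following their work on static ones \cite{RHJstatic}. Their nodes have unique IDs, and each node lists the neighbors which have already received its state. Memory which grows with the network is a common feature of stopping mechanisms: a node typically records whom it has informed, or counts until everyone must have been informed. O'Dell and Wattenhofer \cite{OW} conjectured that anonymous nodes which do not know $n$ cannot even flood one message and stop with $O(\log n)$ bits. In a synchronous broadcast model, Parzych and Daymude \cite{PD} showed that $O(\log n)$ bits suffice for flooding, and that no deterministic algorithm with initially idle nodes can use a constant number of bits. Randomization reduces the memory to $O(\log\log n)$ bits \cite{Turau}. In contrast, quantized gossip \cite{KBS,BEO} balances bounded values with constant memory, but its nodes communicate forever.

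This leads to a basic question. Can one fixed finite-state device be deployed in dynamic networks of every size, solve the allocation problem, and fall silent in polynomial time?

\head{Main Contributions.}
We answer the question positively for algorithms with error probability $\eps$, and negatively for algorithms which never err. The positive results hold for undirected $B$-connected sequences which are independent of the nodes' random choices. They need knowledge of $B$, and either a degree bound or four message slots per time step.
\begin{itemize}
\item We present a stopping mechanism which uses no IDs, no leader and no information about $n$; see Algorithm~1.
\item For inputs at most $R$, we compute an optimal integer allocation with $O(\log R)$ bits per node and stop in $O(n^3\log n)$ expected steps; see Theorem~\ref{thm:alloc}.
\item We determine the power of finite-state networks which stop in polynomial expected time with bounded error. They compute exactly the symmetric Boolean functions in the class BPL; see Theorem~\ref{thm:bpl}. For instance, they can decide whether $n$ is prime.
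\item If a single node is known to start the computation, we also obtain explicit termination detection with bounded error; see Corollary~\ref{cor:detect}.
\item We show that a finite-state allocation algorithm which accepts requests at arbitrary times and never errs needs exponential time; see Theorem~\ref{thm:lower}. Knowledge of $B$ cannot be dropped either; see Proposition~\ref{prop:B}.
\end{itemize}

The idea comes from P\'olya's theorem \cite{Polya}. The differences of four independent walkers on the infinite line form a three-dimensional walk, so all four meet only finitely often. On a finite connected graph, four lazy walkers meet again and again. Suppose that they vanish with a small constant probability at each meeting. Then they eventually vanish on every finite network, but they are unlikely to do so before they have explored it many times. Thus, the positions of the walkers replace the counter which no node is able to store.

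\section{NOTATION AND BACKGROUND}\label{sec:prelim}

The Euclidean norm is denoted by $\|\cdot\|$. The class BPL consists of the Boolean functions which a probabilistic Turing machine computes with error at most $1/3$, in polynomial time and $O(\log n)$ work space, on words of length $n$. A function is \emph{symmetric} if it does not depend on the order of the letters.

\head{Graph-Theoretic Notions.}
The network is a sequence of simple undirected graphs $\mathcal{G}[k]=(\mathcal{V},\mathcal{E}[k])$, $k=0,1,\dots$, on the nodes $\mathcal{V}=\{v_1,\dots,v_n\}$, $n\ge2$. The degree of node $u$ at time step $k$ is $d_u[k]$, or simply $d_u$. The sequence is \emph{$B$-connected} if the union of any $B$ consecutive graphs is connected. A link need not appear more than once. Assumption~1 of \cite{RHJ}, under which all links of a nominal graph recur in windows of length less than $l$, implies $B$-connectivity with $B=2l$.

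\head{Node Operation.}
All nodes run the same algorithm with private randomness. They have no IDs and no access to $k$. A time step consists of a fixed number $\rho$ of synchronous message slots, during which the graph does not change. A node sees its current links as ports $1,\dots,d_u[k]$, and may send and receive one message per port and slot. The port numbers may change arbitrarily between steps.

As in \cite{PD}, \emph{memory} means the state which a node keeps from one time step to the next. An algorithm is \emph{finite-state} if its state set and message alphabet are finite and independent of $n$, and its probabilities are rational. A node is \emph{idle} if it neither transmits nor changes its state until it receives a message or a request (see below).

\head{Modelling of the Database.}
As in \cite{RHJ}, node $v_j$ has capacity $\nu_j\ge1$, stored data $\delta_j$ and incoming data $l_j$. All are nonnegative integers. We put $a_j=l_j+\delta_j$ and $A=\sum_j a_j$, and call $(\nu_j,a_j)$ the input of $v_j$.

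\section{Problem Formulation}\label{sec:problem}

The balanced allocation of \cite{RHJ} gives node $v_j$ the total amount $z^*\nu_j$, where $z^*=A/\sum_j\nu_j$. This fraction does not fit in a memory independent of $n$. We therefore ask for a best allocation in whole units, i.e., for nonnegative integers $x_j$ which solve
\begin{equation}\label{eq:opt}
\min\ \sum_j \nu_j\Big(\frac{x_j}{\nu_j}-z^*\Big)^2\quad\text{s.t.}\quad\sum_j x_j=A .
\end{equation}
Node $v_j$ outputs $x_j$, which means that it receives the amount $x_j-\delta_j$. If the balanced allocation is integral, it is the unique solution of \eqref{eq:opt}. We also consider the task of \emph{computing a symmetric Boolean function} $\varphi$ of inputs from a finite alphabet, in which every node must output the value of $\varphi$.

Initially all nodes are idle and output $0$. A \emph{request} reaches a node at the beginning of a step. It may overwrite the node's input, and it triggers a deterministic change of state. There is at least one request, there are finitely many, and they are fixed in advance. The usual simultaneous start is the case in which every node receives a request at time $0$.

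The \emph{stopping time} $\tau$ is the number of steps from the last request until all nodes are idle. An algorithm \emph{solves a task with error $\eps$} if, for every $n$, every admissible graph sequence and every choice of inputs and requests,
\begin{itemize}
\item $\tau$ is finite with probability one, and
\item with probability at least $1-\eps$, the final outputs are correct for the final inputs.
\end{itemize}
Our bounds on $\E\tau$ are uniform over sequences, inputs and requests. In the positive results, $\eps\in(0,1)$ is rational.

\section{Finite-State Allocation Algorithm with Transmission Stopping}\label{sec:alg}

This section describes Algorithm~1 and states its guarantees. They rest on the following assumptions.

\begin{assum}\label{as:conn}
The sequence is $B$-connected and $B$ is known. The graphs and port numbers are fixed in advance.
\end{assum}

\begin{assum}\label{as:mode}
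One of the following holds.
\emph{Direct mode:} $\rho=1$, and all degrees are at most a known number $\Delta\ge2$.
\emph{Relay mode:} $\rho=4$, and degrees are arbitrary.
\end{assum}

\begin{assum}\label{as:input}
In the allocation problem, $\nu_j,a_j\le R$ for a known number $R\ge2$.
\end{assum}

All transmissions are caused by \emph{tokens}. The algorithm has an integer parameter $c\ge4$, and each token has a label in $\{1,\dots,c\}$. A token with label $1$ is a \emph{worker}. It carries a stage number in $\{1,\dots,r\}$ and a finite control. Each node has a finite work register. A \emph{program} is a rule by which a worker updates its control and the registers of its current node. The rule may depend on the stage, the node's input, the labels present at the node, and coin flips. It may write the output only in stage $r$.

To \emph{trim} a collection of tokens means to delete $c$ of them repeatedly, as long as more than $c$ remain.

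\textbf{Initialization:} A node which receives a request creates $c$ tokens.

\textbf{Iteration - Step 1. Moving:} In direct mode, each token is sent to each neighbor with probability $1/(2\Delta)$, and otherwise stays. For relay mode, define
\[
s(u,u)=\tfrac12,\qquad s(u,h)=\tfrac1{2d_u}\ \text{ for each neighbor $h$ of $u$},
\]
and $s(u,h)=0$ otherwise (if $u$ is isolated, $s(u,u)=1$). A token at $u$ stays with probability $1/2$. Otherwise it picks a \emph{relay} $h$ with probability $s(u,h)$, and the four slots are used as follows.
\begin{enumerate}
\item The token goes to $h$, which trims the collection of tokens that picked it.
\item Node $h$ polls its neighbors.
\item Every node $w\ne u$ among $h$ and its neighbors \emph{volunteers} with probability $s(w,h)$.
\item Node $h$ passes the token to a uniformly random member of the set consisting of $u$ and the volunteers.
\end{enumerate}
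A polled node answers with $c$ independent bits, one for each token which the relay may hold. Hence different tokens move independently.

\textbf{Iteration - Step 2. Working:} Each node trims its tokens, and the remaining workers apply the program.

\textbf{Iteration - Step 3. Ticking:} A node with exactly $c$ tokens occasionally \emph{ticks}. A tick usually starts the next stage, and rarely deletes the tokens.

\begin{algorithm}[t]
\caption{Finite-State Computation with Transmission Stopping}
\textbf{Input:} $c\ge4$, probabilities $\theta,\eta$, a program with $r$ stages.\\
\textbf{Initialization:} On a request, create tokens with labels $1,\dots,c$, with the worker in stage $1$ and in its initial control state. Then trim.\\
\textbf{Iteration:} At every time step, each node does the following.
\begin{enumerate}
\item It moves its tokens as in Step~1 and, in relay mode, serves the messages which it receives.
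\item It trims its tokens. Each remaining worker applies the program once.
\item If it holds exactly $c$ tokens, it ticks with probability $\theta$. At a tick:
\begin{enumerate}
\item with probability $\eta$, it deletes the $c$ tokens;
\item otherwise, if the labels are distinct and the worker's stage is less than $r$, it increases the stage by one;
\item otherwise it \emph{restarts}: it relabels the tokens $1,\dots,c$ and resets the worker's stage and control.
\end{enumerate}
\end{enumerate}
\textbf{Output:} The output register of each node.
\end{algorithm}

\head{The Allocation Program.}
We take $c=4$. Node $v_j$ has storage \emph{positions} $i=1,2,\dots$, and position $i$ has \emph{price} $(2i-1)/\nu_j$. Let $\Pi$ be the set of all prices below $2R$ for all capacities at most $R$, so that $|\Pi|\le R^3$. The work register holds a number $y_j\le R$ of unplaced units and a number $x_j\le R^2$ of filled positions. The worker's control is one bit, which tells whether it carries a unit (initially it does not). There are $r=|\Pi|+2$ stages.
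\begin{itemize}
\item In the first stage, the worker sets $y_j=a_j$ and $x_j=0$ at every node it visits.
\item Then there is one stage for each $\pi\in\Pi$, in increasing order. An empty worker takes one unit if $y_j>0$. A loaded worker puts its unit in position $x_j+1$ if this position has price $\pi$.
\item In the last stage, the worker copies $x_j$ to the output.
\end{itemize}

\begin{remark}
The relay is what makes large degrees harmless. On a star, every doubly stochastic walk which moves along one edge per step (e.g., the Metropolis walk) needs $\Omega(n)$ expected steps to leave some leaf. Four tokens at that leaf would tick far too early. The relay walk spreads at a rate independent of $n$ and of the degrees; see Lemma~\ref{lem:heat}.
\end{remark}

\subsection{Operation over Dynamic Graphs}

A node without tokens is idle, and the total number of tokens is always a multiple of $c$. After the last request, a typical execution has three periods.

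\noindent\underline{Period 1:} There are many tokens, and workers overwrite each other's registers. Tokens disappear in groups of $c$.

\noindent\underline{Period 2:} Exactly $c$ tokens are left, although no node knows this. Their ticks are now of order $n^{c-1}$ steps apart. After a restart, a single worker repeatedly runs the program without interference.

\noindent\underline{Period 3:} A tick deletes the last tokens, and the network is silent. No stopping signal has to be spread.

\begin{defn}
A \emph{clean cycle} consists of the $r$ stages which follow a restart, when the network contains exactly $c$ tokens and deletion in Step~3a is switched off. A program is \emph{sound with constant $K$} if, for every $\theta$, $n$, admissible sequence, starting time and initial register contents, the following event has probability at most $\eps/4$: every stage of a clean cycle lasts more than $Kn^{c-1}$ steps, and the outputs at its end are wrong.
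\end{defn}

\head{Comparison with Previous Works.}
The algorithm of \cite{RHJ} converges almost surely, returns the exact fraction, and needs no bound on $l$. It uses IDs and recurring links, its memory grows with the network, and its time bound is exponential in the product of $l$ and the diameter. Its authors remark that IDs are unnecessary when $l$ is known, but their argument needs every link to recur. We take from \cite{RHJ} the use of randomly walking masses whose number decreases when they meet.

The flooding algorithms of \cite{PD,Turau} work in a weaker communication model than ours, in which nodes can only broadcast. Their memory grows with $n$. The same is true of the recent halting algorithms for counting with leaders \cite{Ber,CDM}, and of the universal algorithms of \cite{DV}, where ``finite-state'' means that memory does not grow with time. Memory independent of $n$ is studied in \cite{HOT} for deterministic computation on fixed graphs.

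The closest work to Theorem~\ref{thm:bpl} is \cite{AADFP}. There, a leader simulates a counter machine with unary counters and a timer token, under uniformly random pairings on the complete graph. We reuse this way of storing counters. Terminating computation on general graphs is obtained in \cite{MS} by assuming an oracle for the cover time. Our timer needs no oracle and tolerates changing graphs.

Among our tools, the direct walk and its polynomial cover time on dynamic graphs appear in \cite{AKL}. Estimates of the type in Lemma~\ref{lem:heat}, and Nash's method for proving them for time-varying chains, are known \cite{SCZ,SZ}. The point of that lemma is that the relay walk satisfies such an estimate without any degree bound. Theorem~\ref{thm:lower} combines a density argument in the spirit of \cite{Doty} with the classical splicing of anonymous rings \cite{Ang}, applied here to time-shifted copies of one execution.

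\subsection{Convergence of Algorithm 1}

Assumptions~\ref{as:conn} and~\ref{as:mode} hold throughout this subsection. Let $\Gamma=8\Delta$ in direct mode and $\Gamma=640$ in relay mode, and put
\[
\kappa=64\,\Gamma B^3 .
\]
A \emph{walker} is a token which moves as in Step~1 and is never deleted.

\begin{lemma}\label{lem:heat}
A walker which is at $u$ at any given time is at $w$ after $t\ge1$ further steps with a probability $p_t(u,w)$ that satisfies
\[
|p_t(u,w)-1/n|\le\sqrt{\kappa/t}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:heat}.
\end{proof}

Put $\bar p(0)=1$, $\bar p(t)=\min\{1,1/n+\sqrt{\kappa/t}\}$, and
\[
G_m(T)=\sum_{t=0}^{T}\bar p(t)^m,\qquad T_m=4\kappa\, n^{\max\{m,2\}} .
\]

\begin{lemma}\label{lem:meet}
Let $m=1$ or $m\ge3$. Consider $m$ independent walkers, with any starting time and positions, and a fixed sequence of nodes $w_1,w_2,\dots$. Call step $t$ a \emph{meeting} if all walkers end it at $w_t$.
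\begin{enumerate}
\item[(a)] Step $t$ is a meeting with probability at most $\bar p(t)^m$. For $m\ge3$, we have $G_m(T)\le13\kappa+T(2/n)^m$.
\item[(b)] A meeting occurs within $2T_m$ steps with probability at least $4^{-m}/2$.
\item[(c)] If meetings are marked independently with probability $\zeta$, the first marked meeting takes at most $4^{m+1}T_m/\zeta$ steps in expectation. In particular, a walker reaches a given node within $64\kappa n^2$ expected steps.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:meet}.
\end{proof}

By conditioning, the lemma also applies when $w_t$ is the path of a further independent walker. The next lemma turns any sound program into an algorithm which stops.

\begin{lemma}\label{lem:wrap}
Let the program be sound with an integer constant $K$, and set
\[
\eta=\frac{\eps}{8r},\qquad\theta=\frac{\eps}{4r(13\kappa+2^{c-1}K)} .
\]
Then Algorithm~1 solves the task with error $\eps$, and $\E\tau=O(\kappa n^{c-1}\log n/(\theta\eta))$, where the implied constant depends only on $c$.
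\end{lemma}
\begin{proof}
See Appendix~\ref{app:wrap}.
\end{proof}

We can now state the two main positive results.

\begin{theorem}\label{thm:alloc}
Under Assumptions~\ref{as:conn}--\ref{as:input}, Algorithm~1 with the allocation program and suitable $\theta,\eta$ solves \eqref{eq:opt} with error $\eps$. States and messages have $O(\log R)$ bits, independently of $n$, $B$, $\Delta$ and $\eps$. Moreover, $\E\tau\le Cn^3\log n$, where $C$ is polynomial in $R$, $\kappa$ and $1/\eps$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:alloc}.
\end{proof}

\begin{theorem}\label{thm:bpl}
Fix $B$ and either mode of Assumption~\ref{as:mode}. For a symmetric Boolean function $\varphi$ over a finite alphabet, the following are equivalent.
\begin{enumerate}
\item[(i)] $\varphi$ belongs to BPL.
\item[(ii)] For every $\eps>0$, some finite-state algorithm computes $\varphi$ with error $\eps$ under Assumptions~\ref{as:conn} and~\ref{as:mode}, with $\E\tau$ polynomial in $n$.
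\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bpl}.
\end{proof}

In these theorems the nodes fall silent without knowing that the computation is over. With a single initiator they can also be told.

\begin{corollary}\label{cor:detect}
In the setting of Theorem~\ref{thm:alloc}, or of Theorem~\ref{thm:bpl} with $\varphi\in\mathrm{BPL}$, suppose it is known that there is exactly one request. Then a finite-state algorithm stops in polynomial expected time and has the following property with probability at least $1-\eps$. Every node irrevocably declares termination, and all outputs are correct and final before the first declaration.
\end{corollary}
\begin{proof}
The programs of both theorems are sound, and they remain so if we increase $K$ to at least $256\kappa/\eps$. The request starts a clean cycle. Switch off Step~3a and append a stage in which the worker tells each visited node to declare. Delete the tokens at the end of this stage. The cycle fails with probability at most $\eps/2$, and the extra stage lasts at most $Kn^{c-1}$ steps with probability at most $\eps/4$ (Appendix~\ref{app:wrap}). Visiting all nodes takes at most $64\kappa n^3$ expected steps, so it takes more than $Kn^{c-1}$ steps with probability at most $\eps/4$. The time bound follows from Lemma~\ref{lem:meet}(c).
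\end{proof}

\section{Impossibility Results}\label{sec:lower}

We now show that finite memory, polynomial time and zero error cannot be had together. The result applies to both modes, since it uses only rings.

\begin{theorem}\label{thm:lower}
Consider a finite-state algorithm with any fixed $\rho$. Suppose that it solves \eqref{eq:opt} for $R=2$ with error $0$, on all sequences of rings and for requests at arbitrary times. Then there is $\alpha>0$ such that, for every large $n$, some sequence of $n$-node rings and some requests at time $0$ give
\[
\Pr[\tau\le e^{\alpha n}]\le e^{-\alpha n}.
\]
The same holds for flooding, i.e., for the task in which all nodes must output $1$ after any request.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
For flooding, the obstacle is time and not computability. Let an active node broadcast and then become idle with probability $1/2$. Let an idle node become active, and output $1$, when it receives a message or a request. If every graph is connected, activity can end only after a step in which all nodes were active. After the last request, it ends within any $n$ steps with probability at least $2^{-n^2}$. This three-state algorithm never errs.
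\end{remark}

\begin{prop}\label{prop:B}
No anonymous algorithm, whatever its memory, solves \eqref{eq:opt} for $R=2$ with error $1/3$ on $B$-connected sequences for all $B$ at once. This holds even if all degrees equal two and the sequence is periodic.
\end{prop}
\begin{proof}
Take two triangles, with inputs $(1,0)$ in the first and $(1,2)$ in the second, and a simultaneous start. There is $T$ such that each triangle, run alone, stops within $T$ steps with its own correct outputs with probability at least $0.6$. Alternate $T$ steps of the two triangles with one step of a hexagon on the six nodes. With probability at least $0.36$, all nodes are idle with outputs $0$ and $2$ before the hexagon appears. The correct outputs all equal $1$.
\end{proof}

\section{Conclusions and Future Directions}

We studied the memory needed for transmission stopping in anonymous networks of unknown size. Under Assumptions~\ref{as:conn} and~\ref{as:mode}, finite-state nodes can allocate bounded loads optimally, or compute any symmetric function in BPL, and fall silent in polynomial expected time with error $\eps$. For finite-state allocation with requests at arbitrary times, zero error costs exponential time.

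Our algorithms do not cover graphs which react to the positions of the tokens, directed graphs, or a single slot with unbounded degrees. We also do not know whether Theorem~\ref{thm:lower} holds when only simultaneous starts must be handled, or whether the cubic time in Theorem~\ref{thm:alloc} can be reduced.

\appendices

\section{Proof of Lemma~\ref{lem:heat}}\label{app:heat}

Let $P_k$ be the transition matrix of a walker at step $k$. In direct mode it is symmetric. In relay mode, for $u\ne w$,
\begin{equation}\label{eq:P}
P_k(u,w)=\frac12\sum_h s(u,h)\,s(w,h)\,\E\frac1{2+Z_{huw}},
\end{equation}
where $Z_{huw}$ is the number of volunteers at $h$ other than $u$ and $w$. This is symmetric too. In both modes $P_k(u,u)\ge1/2$, so the eigenvalues of $P_k$ lie in $[0,1]$. Define
\[
\Q_k(f)=f^{\top}(I-P_k)f=\sum_{\{u,w\}}P_k(u,w)(f_u-f_w)^2 .
\]

\emph{A bound for one step in relay mode.} Let $\lambda_h=\sum_u s(u,h)\ge1/2$ and $\mu_h=\sum_u s(u,h)f_u/\lambda_h$. By Jensen's inequality, the expectation in \eqref{eq:P} is at least $1/(2+\lambda_h)$. Also,
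\[
\sum_{\{u,w\}}s(u,h)s(w,h)(f_u-f_w)^2=\lambda_hF_h,
\]
where $F_h=\sum_u s(u,h)(f_u-\mu_h)^2$. Since $\lambda_h/(2+\lambda_h)\ge1/5$, we get $\Q_k(f)\ge\frac1{10}\sum_hF_h$. For any neighbor $u$ of $h$,
\[
F_h\ge\frac{(f_u-\mu_h)^2}{2d_u}+\frac{(f_h-\mu_h)^2}{2}\ge\frac{(f_u-f_h)^2}{4d_u}.
\]
Thus, for any set of ordered pairs $(u,h)$ of neighbors in $\mathcal{G}[k]$ with distinct second entries,
\begin{equation}\label{eq:pairs}
\Q_k(f)\ge\frac1{40}\sum_{(u,h)}\frac{(f_u-f_h)^2}{d_u[k]} .
\end{equation}

\emph{A bound for one window.} Let $f\ne0$ have sum zero. Let $M=\max_uf_u=f_{u_0}$ and $U=\{u:f_u>M/2\}\ne\mathcal{V}$. We claim that, for any window $W$ of $B$ consecutive steps,
\begin{equation}\label{eq:window}
\sum_{k\in W}\Q_k(f)\ge\frac{M^2}{\Gamma|U|}.
\end{equation}
Let $H$ be the union graph of the window. Let $u_0,\dots,u_{q+1}$ be a shortest path in $H$ from $u_0$ to $\mathcal{V}\setminus U$. It has at most $|U|$ edges, and $f$ drops by at least $M/2$ along it. In direct mode, \eqref{eq:window} follows from the Cauchy--Schwarz inequality.

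Consider relay mode. For $i<q$, all $H$-neighbors of $u_i$ lie in $U$. Every node is adjacent to at most three nodes of a shortest path, so $\sum_{i<q}\deg_H(u_i)\le3|U|$. At some step of $W$, node $u_q$ has $b\ge1$ neighbors outside $U$. Its degree at that step is at most $b+|U|-1\le b|U|$. Apply \eqref{eq:pairs} to these $b$ pairs, and to each pair $(u_i,u_{i+1})$, $i<q$, at a step which contains it. All second entries are distinct. Hence
\[
40\sum_{k\in W}\Q_k(f)\ge\sum_{i<q}\frac{(f_{u_i}-f_{u_{i+1}})^2}{\deg_H(u_i)}+\frac{(f_{u_q}-M/2)^2}{|U|}.
\]
By Cauchy--Schwarz, the right side is at least $(M/2)^2/(4|U|)$. This proves \eqref{eq:window}.

\emph{Decay.} Let $g_0\neq0$ be a probability vector minus the uniform vector, and let $V=\|g_0\|^2$. The positive and negative parts of $g_0$ each have sum at most $1$. Choose $f=\pm g_0$ so that $M=\|g_0\|_\infty$. Then $M\ge V/2$ and $|U|\le2/M$, and \eqref{eq:window} gives
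\begin{equation}\label{eq:nash}
\sum_{k\in W}\Q_k(g_0)\ge\frac{V^3}{16\Gamma}.
\end{equation}
Number the steps of $W$ as $0,\dots,B-1$. Put $g_{i+1}=P_ig_i$, $D_i=\|g_i\|^2-\|g_{i+1}\|^2$ and $D=\sum_iD_i$. Since $1-x^2\ge1-x\ge(1-x)^2$ on $[0,1]$, we have $D_i\ge\Q_i(g_i)\ge\|g_{i+1}-g_i\|^2$. Therefore $\|g_i-g_0\|^2\le iD$, and
\[
\Q_i(g_0)\le2\Q_i(g_i)+2\|g_i-g_0\|^2\le2D_i+2iD .
\]
The sum of the right sides is at most $2B^2D$. By \eqref{eq:nash}, $D\ge V^3/(32\Gamma B^2)$. So each window increases $V^{-2}$ by at least $1/(16\Gamma B^2)$, unless $V$ becomes zero. After $j$ windows, the squared distance from the uniform vector is at most $4B\sqrt{\Gamma/j}$, and further steps do not increase it. The same holds if the matrices are applied in reverse order.

The lemma is trivial for $t<2B$. Otherwise, split the $t$ steps into two parts, each containing $j=\lfloor t/(2B)\rfloor\ge t/(4B)$ windows. Run the first part forwards from $u$ and the second backwards from $w$. Let $g$ and $g'$ be the resulting distributions minus the uniform vector. By symmetry of the matrices, $p_t(u,w)-1/n=g^{\top}g'$. Its absolute value is at most $4B\sqrt{\Gamma/j}\le\sqrt{\kappa/t}$.

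\section{Proof of Lemma~\ref{lem:meet}}\label{app:meet}

(a) The first claim follows from Lemma~\ref{lem:heat} and independence. For $m\ge3$ and $t\ge1$,
\[
\bar p(t)^m\le(2/n)^m+\min\{1,4\kappa/t\}^{3/2}.
\]
The last terms sum to at most $12\kappa$, and the term $t=0$ adds $1$.

(b) Write $T=T_m$, and let $X$ be the number of meetings in steps $T+1,\dots,2T$. For $t\ge4\kappa n^2$, Lemma~\ref{lem:heat} gives $p_t\ge1/(2n)$. Hence $\E X\ge T(2n)^{-m}$. By the Markov property at the first of these meetings, $\E[X\mid X>0]\le G_m(T)$. So
\[
\Pr[X>0]\ge T(2n)^{-m}/G_m(T).
\]
For $m\ge3$, the numerator is $4\kappa2^{-m}$, and $G_m(T)\le6\kappa2^m$ by (a). For $m=1$, the numerator is $2\kappa n$, and $G_1(T)\le1+T/n+2\sqrt{\kappa T}\le9\kappa n$. In both cases the ratio is at least $4^{-m}/2$.

(c) By (b), each block of $2T_m$ steps contains a marked meeting with conditional probability at least $\zeta4^{-m}/2$, whatever the past.

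\section{Proof of Lemma~\ref{lem:wrap}}\label{app:wrap}

We start just after the last request. The number of tokens is then a positive multiple of $c$ and is at most $cn$. Put $\gamma=\theta\eta\le1/2$ and $m=c-1$.

\emph{Stopping time.} Consider a block of $2T_m$ steps which starts with $N$ tokens. Split them into $N/c$ groups of size $c$. Continue the path of each deleted token with fresh randomness, so that the paths are those of independent walkers. By Lemma~\ref{lem:meet}(b), the $c$ paths of a group meet in the block with probability at least $4^{-m}/2$.

Consider their first meeting, after trimming. Either a member of the group has already been deleted, or the node holds exactly this group and deletes it with probability $\gamma$. So each group loses a member with probability at least $q=\gamma4^{-m}/2$. The expected number of tokens after $j$ blocks is thus at most $cn(1-q/c)^j$. This also bounds $\Pr[\tau>2jT_m]$, which gives the bound on $\E\tau$.

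\emph{Exactly $c$ tokens are likely to remain.} We bound the probability that all tokens vanish in a step which began with at least $2c$ tokens. Trimming never empties a collection, so the last tokens vanish in Step~3. Suppose that $jc$ tokens are present just before Step~3 of such a time step.

The case $j=1$ arises at most once in an execution, and contributes at most $\gamma$. If $j\ge2$, all tokens can vanish only if they occupy $j$ nodes with $c$ tokens each. They then vanish with probability
\[
\gamma^j\le\gamma\cdot j\gamma^{j-1}(1-\gamma).
\]
The factor $j\gamma^{j-1}(1-\gamma)$ is the conditional probability that exactly $c$ tokens survive. A drop to exactly $c$ tokens happens at most once. Summing over time, this case also contributes at most $\gamma$. Hence, with probability at least $1-2\gamma$, some step begins with exactly $c$ tokens. We condition on the history up to the first such step.

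\emph{One clean cycle.} By Lemma~\ref{lem:meet}(a), a stage lasts at most $Kn^m$ steps with conditional probability at most
\[
\theta\,G_m(Kn^m)\le\theta(13\kappa+2^mK)=\eps/(4r).
\]
By soundness, each clean cycle therefore ends with wrong outputs with conditional probability at most $\eps/2$.

\emph{The final outputs.} Run the $c$ tokens forever with Step~3a switched off, and number the ticks $1,2,\dots$. The true execution is this process cut off at tick $I$, where $I$ is geometric with parameter $\eta$ and independent of the process. The first restart occurs at a tick $i_0\le r$, which is determined by the history on which we conditioned. Clean cycles end at the ticks $i_0+r,i_0+2r,\dots$.

We have $\Pr[I<2r]\le2r\eta$. Given $I=i\ge2r$, the last clean cycle completed at or before tick $i$ has a fixed index. Outputs are written only in stage $r$, so the final outputs are those at the end of this cycle. They are wrong with probability at most $\eps/2$. The total error is at most $2\gamma+2r\eta+\eps/2\le\eps$.

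\section{Proof of Theorem~\ref{thm:alloc}}\label{app:alloc}

Consider a clean cycle. Call the first or last stage \emph{complete} once the worker has visited every node in it. Call a price stage complete once the worker can act at no node. Suppose that all stages are complete when they end.

By induction, after the stage of price $\pi$ one of the following holds.
\begin{itemize}
\item All $A$ units are placed, and they occupy $A$ cheapest positions of the network.
\item The worker is loaded, and the filled positions are exactly those of price at most $\pi$.
\end{itemize}
Indeed, if units remain when this stage begins, then exactly the positions of lower price are filled. So every position of price $\pi$ is the next position of its node, and the worker can act until it runs out of units or of such positions.

There are $\sum_jR\nu_j\ge A$ positions of price below $2R$. So the first alternative holds after the last price stage. On the feasible set, the objective in \eqref{eq:opt} differs by a constant from
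\[
\sum_j\frac{x_j^2}{\nu_j}=\sum_j\sum_{i=1}^{x_j}\frac{2i-1}{\nu_j},
\]
which is the total price of $A$ distinct positions. The outputs therefore solve \eqref{eq:opt}.

Now imagine that a given stage is never ended by a tick. Its completion needs at most $2Rn$ successive events, namely first visits, or pick-ups and deposits. Until the stage is complete, there is a node whose visit triggers the next event, and it keeps this property until that event occurs. By Lemma~\ref{lem:meet}(c), completion takes at most $128R\kappa n^3$ expected steps. Let $K=\lceil512rR\kappa/\eps\rceil$. By Markov's inequality, it takes more than $Kn^3$ steps with probability at most $\eps/(4r)$. A union bound over the stages shows that the program is sound, and Lemma~\ref{lem:wrap} applies.

A node stores its input, its registers and at most four tokens. A message contains at most four tokens, a poll, or four bits. Since $r\le R^3+2$, all of these have $O(\log R)$ bits.

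\section{Proof of Theorem~\ref{thm:bpl}}\label{app:bpl}

\head{(i) implies (ii).}
Reduce the error of the machine to $\eps/16$ by repetition. We use the classical translation into counters \cite{FMR,AADFP}. The work tape is two stacks, each encoded by a polynomially bounded integer. Pushing and popping are multiplication and division by a constant, which take polynomially many unit operations with an auxiliary counter. The input is read in sorted order, by comparing the head position with sums of letter counts. Finally, a polynomially bounded counter is a constant number of digits in base $n+1$.

We obtain a finite control with a constant number of counters in $\{0,\dots,n\}$, which initially hold the letter counts and zeros. An operation flips a fair coin, tries to increment a counter (failing at $n$), or tries to decrement one (failing at $0$). There are fewer than $J=C_0n^a$ operations, for some positive integers $C_0,a$.

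\emph{The program.} Let $m=a+3$, $c=2m+1$ and $r=2$. The labels $2,\dots,c$ are split into two \emph{teams} of size $m$. Each node stores one bit per counter, and the value of a counter is the number of its ones.

Stage~1 is divided into \emph{phases}, which are assigned to the two teams alternately. A phase ends when the worker and the whole assigned team are at the same node and a coin of bias $\zeta$ shows heads. In the first phase, the worker initializes the bits of each visited node from its input. In each later phase, it performs one operation. To increment or decrement, it flips the first suitable bit which it finds. It reports failure if it finds none during the phase. When the counter machine halts, the worker keeps the result. In stage~2, it writes the result to each visited node.

\emph{Soundness.} Imagine that stage~1 is never ended by a tick, and consider its first $J$ phases. The constants below do not depend on $n$ or $\zeta$. We exclude four events, each of probability at most $\eps/16$.

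First, the counter machine, run exactly, may give the wrong answer.

Second, the worker may miss some node in the $L$ steps which follow the start of one of the $J$ phases, or the start of stage~2. By Lemma~\ref{lem:meet}(c), it reaches a given node in any $128\kappa n^2$ steps with conditional probability at least $1/2$. For $L=128\kappa C_1n^3$, the event has probability at most $(J+1)n2^{-C_1n}$. This is at most $\eps/16$ for all $n\ge2$ if the integer $C_1$ is large.

Third, the $J$ phases may take more than $T=C_2n^{a+m}/\zeta$ steps. For large $C_2$, this has probability at most $\eps/16$, by Lemma~\ref{lem:meet}(c) and Markov's inequality.

Fourth, a phase which starts by time $T$ may last fewer than $L$ steps. Attach an independent coin to each team at each step, and condition on the path of the worker. The two teams are then independent. A short first phase requires a marked meeting within $L$ steps. Any other short phase requires a marked meeting with one team at some time $t\le T$, and one with the other team at a time $t'\in(t,t+L]$. So the probability is at most
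\[
\zeta G_m(L)+2\zeta^2\sum_{t\le T}\ \sum_{t<t'\le t+L}\bar p(t)^m\bar p(t')^m .
\]
By Lemma~\ref{lem:meet}(a), $G_m(\kappa n^2+L)=O(1)$. So the first term, and the terms with $t\le\kappa n^2$, contribute $O(\zeta)$. For $t>\kappa n^2$ we have $\bar p(t')\le\bar p(t)\le2/n$. These terms contribute at most
\[
2\zeta^2TL(2/n)^{2m}=O(\zeta n^{a+3-m})=O(\zeta).
\]
We fix a rational $\zeta$, independent of $n$, for which the total is at most $\eps/16$.

Outside these events, every phase visits all nodes, every operation is exact, and the correct result is known by time $T$. Choose $K$ with $T,L\le Kn^{2m}$ for all $n$. Since $2m=c-1$, the program is sound, and Lemma~\ref{lem:wrap} gives (ii).

\head{(ii) implies (i).}
We use \emph{oriented rings}, in which port $1$ leads clockwise. A finite-state node of degree two has finitely many deterministic ways to behave during a step. So its randomness in a step can be represented by a \emph{symbol}, drawn from a fixed finite distribution. Its messages and its next state are a fixed function of the states and symbols of the $2\rho+1$ nodes within distance $\rho$. We call this sequence of states and symbols its \emph{view}.

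Take the algorithm with error $1/4$ and a simultaneous start. Let each graph be an independent, uniformly random oriented ring. Every realization is admissible, so the bounds on the error and on $\E\tau$ still hold. The vector of state counts is a Markov chain which fits in $O(\log n)$ bits.

To simulate a step, draw the states around the ring one at a time without replacement, together with their symbols. Keep the first $2\rho$ entries and a sliding window of $2\rho+1$ entries, and count the new states. Simulate $24$ times as many steps as the polynomial bound on $\E\tau$, and return the output of any node. Each draw can be made with $O(\log n)$ fair bits, so that the total sampling error is at most $1/24$. The overall error is at most $1/4+1/24+1/24=1/3$. The finitely many inputs with $n\le2\rho$ are handled by a table.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The plan is as follows. On random rings, the population of states cannot change abruptly, except with exponentially small probability. So a fast execution always resembles a slightly delayed copy of itself. This allows us to splice many delayed copies into one ring, in which some copy is idle at every moment. An extra node can hide next to idle nodes for the whole execution.

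We use oriented rings, symbols and views as in Appendix~\ref{app:bpl}. Let $S$ be the number of states, and let $P=S!$. Fix a symbol $\xi$ of probability $p>0$. For a state $\sigma$, a \emph{$\sigma$-run} consists of $2\rho+1$ consecutive nodes with state $\sigma$ and symbol $\xi$. Let $\psi(\sigma)$ be the next state of the middle node of such a run. Then $\psi^{S+P}=\psi^S$. Let $\iota$ be the initial state for input $(1,0)$. It is idle, so $\psi(\iota)=\iota$.

Start $n$ nodes in state $\iota$. At time $0$, give $\lceil3n/4\rceil$ of them a request with input $(1,2)$. Use an independent, uniformly random oriented ring at every step.

\emph{Frequent states produce runs.} Suppose that at least $\beta n$ nodes begin a step in state $\sigma$. Expose the ring position by position. Each of the first $\lfloor\beta n/2\rfloor$ positions has state $\sigma$ and symbol $\xi$ with conditional probability at least $\beta p/2$. Cut these positions into blocks of length $2\rho+1$. Each block is a $\sigma$-run with conditional probability at least $(\beta p/2)^{2\rho+1}$. By Chernoff's bound, there is $\beta'>0$, depending only on $\beta$ and the algorithm, such that at least $\beta'n$ disjoint $\sigma$-runs exist with probability $1-e^{-\Omega(n)}$. At least $\beta'n$ nodes then move to $\psi(\sigma)$.

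Put $\beta_0=\min\{1/S,1/5\}$ and $\beta_{j+1}=\beta_j'$. Call a step \emph{typical} if, for all $\sigma$ and all $j\le S+P$, the presence of $\beta_jn$ nodes in state $\sigma$ implies the presence of $\beta_{j+1}n$ disjoint $\sigma$-runs. There is $\alpha>0$ such that, for large $n$, each step is atypical with probability at most $e^{-3\alpha n}$. Let $T=\lfloor e^{\alpha n}\rfloor$. Then steps $0,\dots,T+P$ are all typical with probability at least $1-e^{-\alpha n}$.

We show that no execution in which these steps are typical has $\tau\le T$. The theorem then follows by averaging over the rings. Suppose that $X$ is such an execution.

\emph{Runs persist for $P$ steps.} Extend $X$ to all integer times. At negative times, all nodes have state $\iota$ and symbol $\xi$ on a fixed ring. After time $T+P$, repeat the ring and symbols of step $T+P$; this is possible because all nodes are idle. We claim:
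\begin{itemize}
\item[$(\ast)$] For every integer $t$, there is a state $\sigma$ such that each of the steps $t$ and $t+P$ contains two disjoint $\sigma$-runs.
\end{itemize}
For $t<S$, take $\sigma=\iota$. At least $\beta_0n$ nodes have this state at time $0$, and hence at least $\beta_jn$ have it at time $j$, for $0\le j\le S+P$.

For $S\le t\le T$, let $\sigma_0$ be a most frequent state at time $t-S$. By induction, at least $\beta_jn$ nodes have state $\psi^j(\sigma_0)$ at time $t-S+j$, for $0\le j\le S+P$. Take $\sigma=\psi^S(\sigma_0)=\psi^{S+P}(\sigma_0)$.

For $t>T$, the states no longer change, and we take a most frequent one. In each case, typicality gives the runs when $n$ is large. This proves $(\ast)$.

\emph{Splicing.} Choose $N$ with $NP>T$. Take copies $X_0,\dots,X_N$ of $X$ on disjoint sets of nodes, where $X_i$ is delayed by $iP$ steps. In particular, its requests arrive at time $iP$. Fix a step $k\ge0$. By $(\ast)$, for each $i<N$ we can choose a run in $X_i$ and a run in $X_{i+1}$ with the same state. We can do this so that the runs chosen within one copy are disjoint.

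In each such pair of runs, remove the clockwise edges $(u,w)$ and $(u',w')$ which follow the $\rho$-th nodes. Add the edges $(u,w')$ and $(u',w)$. These operations join all copies into one oriented ring. They change no node's view, since the $\rho$ nodes on either side of a cut have the same states and symbols as before. Hence every node sends the same messages, and moves to the same state, as in its own copy.

\emph{The hidden node.} If $k<NP$, then $X_N$ has not started. If $k\ge NP$, then $X_0$ has stopped. So at every step, some copy is entirely idle and sends nothing. Insert one extra node $v$, in state $\iota$, into an uncut edge of this copy. Node $v$ receives nothing and stays idle. Its two neighbors still have degree two and still hear nothing on that port. No other node is affected.

We have built a fixed sequence of rings and a fixed set of requests. With positive probability, the nodes draw the prescribed symbols up to time $NP+T$. All nodes are then idle, and $v$ outputs $0$. This is wrong for flooding. It is also wrong for \eqref{eq:opt}. Indeed, all capacities equal $1$, so optimal shares differ by at most one. There are at least $\frac32n(N+1)$ units for $n(N+1)+1$ nodes, so every optimal share is at least $1$. This contradicts the assumption that the error is $0$.

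\begin{thebibliography}{99}

\bibitem{RHJ} A.~I. Rikos, C.~N. Hadjicostis, and K.~H. Johansson, ``Optimal database allocation in finite time with efficient communication and transmission stopping over dynamic networks,'' arXiv:2207.08236, 2022.

\bibitem{RHJstatic} A.~I. Rikos, C.~N. Hadjicostis, and K.~H. Johansson, ``Finite time exact quantized average consensus with limited resources and transmission stopping for energy-aware networks,'' arXiv:2110.00359, 2021.

\bibitem{OW} R.~O'Dell and R.~Wattenhofer, ``Information dissemination in highly dynamic graphs,'' in \emph{Proc. DIALM-POMC}, 2005.

\bibitem{PD} G.~Parzych and J.~J. Daymude, ``Memory lower bounds and impossibility results for anonymous dynamic broadcast,'' in \emph{Proc. DISC}, 2024, arXiv:2407.09714.

\bibitem{Turau} V.~Turau, ``Broadcasts in anonymous, dynamic networks: A new algorithm and impossibility results,'' in \emph{Proc. SAND}, 2026.

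\bibitem{KBS} A.~Kashyap, T.~Ba\c{s}ar, and R.~Srikant, ``Quantized consensus,'' \emph{Automatica}, vol.~43, 2007.

\bibitem{BEO} T.~Ba\c{s}ar, S.~R. Etesami, and A.~Olshevsky, ``Convergence time of quantized Metropolis consensus over time-varying networks,'' arXiv:1504.01438, 2015.

\bibitem{Polya} G.~P\'olya, ``\"Uber eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Stra{\ss}ennetz,'' \emph{Math. Ann.}, vol.~84, 1921.

\bibitem{Ber} P.~Berenbrink, R.~Els\"asser, T.~Friedetzky, T.~G\"otte, L.~R. Hintze, and D.~Kaaser, ``Counting in dynamic networks via load balancing,'' arXiv:2612.31622.

\bibitem{CDM} N.~Castronuovo, A.~Dennunzio, and L.~Margara, ``From one bit to logarithmic messages: Efficient computation in anonymous dynamic networks,'' arXiv:2612.40541.

\bibitem{DV} G.~A. Di~Luna and G.~Viglietta, ``Universal finite-state and self-stabilizing computation in anonymous dynamic networks,'' arXiv:2409.00688, 2024.

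\bibitem{HOT} J.~M. Hendrickx, A.~Olshevsky, and J.~N. Tsitsiklis, ``Distributed anonymous discrete function computation,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.

\bibitem{AADFP} D.~Angluin, J.~Aspnes, Z.~Diamadi, M.~J. Fischer, and R.~Peralta, ``Computation in networks of passively mobile finite-state sensors,'' \emph{Distrib. Comput.}, vol.~18, 2006.

\bibitem{MS} O.~Michail and P.~G. Spirakis, ``Terminating population protocols via some minimal global knowledge assumptions,'' \emph{J. Parallel Distrib. Comput.}, 2015.

\bibitem{AKL} C.~Avin, M.~Kouck\'y, and Z.~Lotker, ``How to explore a fast-changing world (c
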